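\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SE}{\mathrm{SE}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp Uncertainty Sets for Tracking and Stopping\\ Streaming Linear Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A streaming solver for a linear inverse problem sees one random block of equations at a time, so its progress is tracked by averaging the last $\lambda$ squared block residuals. Pritchard and Patel bounded the error of this average by a term of order $M\sqrt{(1+\log\lambda)/\lambda}$, where $M$ is proportional to the squared distance to the solution. This distance cannot be observed, and it can be far larger than the residual. In this work, we first show that the sharp order under the same assumptions is $M/\lambda$. We then remove the distance from the bound: with probability $1-e^{-u}$, the error is at most of order $m(\sqrt{u/\lambda}+u^2/\lambda)$, where $m$ is proportional to the current mean squared step and equals the current mean squared residual for normalized blocks. The constant depends only on tail parameters of a single observation, and both terms are necessary. As a result, we obtain an uncertainty set scaled by observed residuals and a stopping rule that certifies the returned iterate.
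\end{abstract}

\section{Introduction}

Tomography, collocation and sketching produce linear systems that do not fit in memory and are read one random block at a time. In the usual model, we seek $x^*\in\mathbb{R}^n$ from pairs $(\tilde A_k,\tilde b_k)\in\mathbb{R}^{p\times n}\times\mathbb{R}^p$, $k\ge1$, under two conditions.

\begin{assumption}\label{a:cons}
Almost surely, $\tilde A_kx^*=\tilde b_k$ for every $k$.
\end{assumption}
\begin{assumption}\label{a:iid}
The pairs are independent draws from one distribution $D$.
\end{assumption}

Generalized block randomized Kaczmarz (GBRK) methods project the iterate onto the solutions of each block as it arrives \cite{GR,SV}. Because the full residual is out of reach, Pritchard and Patel \cite{PP} track these methods with a moving average of $\lambda$ squared block residuals. Their main theorem \cite[Theorem 4]{PP} shows that the error of this average is sub-Exponential at the scale $M\sqrt{(1+\log\lambda)/\lambda}$, where $M$ is a multiple of the squared distance to $x^*$.

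This bound has two limitations. Its dependence on $\lambda$ is not sharp. More seriously, $M$ is unobservable and can exceed the tracked residual by a factor as large as the dimension or the squared condition number. The second limitation is the harder one to remove: the distance to $x^*$ never increases along a trajectory, but the residual can.

In this work, we address both. We replace $\sqrt{(1+\log\lambda)/\lambda}$ by $1/\lambda$, with explicit constants and the same assumptions (Theorem~\ref{t:abs}). We then prove that any later increase of the mean squared step is by a factor with exponential tails, uniformly in the elapsed time (Theorem~\ref{t:tail}). This gives our main result, a bound on the tracking error at the scale of the current step (Theorem~\ref{t:rel}). We derive an uncertainty set and a stopping rule from these results (Section~\ref{s:stop}), and we show that the bounds are sharp (Section~\ref{s:sharp}).

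\begin{remark}
The closest earlier work is \cite{PP} and its least squares precursor \cite{PP2}. A running average of block residuals also serves as a stopping rule in \cite{DNRY}. Concentration bounds for the distance to $x^*$ are given in \cite{ACHLR}. The optimal $O(1/k)$ rate for the expected residual of the last iterate is due to Derezi\'nski and Dong \cite{DD2} (see also \cite{SK}), and we use their theorem. High-probability rates for stochastic gradient descent under interpolation appear in \cite{GPP}. We know of no earlier bound on the tracking error at the scale of the current residual.
\end{remark}

\section{Notation}

We write $\F_k$ for the $\sigma$-algebra generated by the first $k$ pairs, and we drop the index for a generic draw from $D$. The Euclidean and spectral norms are $\|\cdot\|$, and $\|x\|_B^2=x^\top Bx$. The Loewner order is $\preceq$. For a scalar random variable, $\|Y\|_{L^q}=(\ex|Y|^q)^{1/q}$. We set $1/0=\infty$.

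The letter $C\ge1$ denotes a constant that depends only on the parameter $\kappa$ of Definition~\ref{d:kappa} and is at most a fixed power of $2\kappa$. It may change from line to line, while $C_1,C_2,\dots$ are fixed constants of the same kind.

\section{Problem Formulation \& Guarantees}

We first recall the solver and the estimator. We then describe the distributional model and summarize what we prove about it.

\subsection{The Solver and the Estimator}

Given $x_0$ and a symmetric positive definite $B$, a GBRK method computes
\[
\tilde r_k=\tilde A_kx_{k-1}-\tilde b_k,\qquad
x_k=x_{k-1}-B^{-1}\tilde A_k^\top(\tilde A_kB^{-1}\tilde A_k^\top)^\dagger\tilde r_k .
\]
Let $\beta_k=B^{1/2}(x_k-x^*)$, and let $P_k$ be the orthogonal projection onto the row space of $\tilde A_kB^{-1/2}$. Then $\beta_k=(I-P_k)\beta_{k-1}$. Define
\[
W=\ex P,\qquad R=I-W,\qquad s(v)=v^\top Wv=\ex\|Pv\|^2,\qquad f(v)=\ex\|\tilde AB^{-1/2}v\|^2 .
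\]
We exclude the trivial case $W=0$. The mean squared residual and the mean squared step at $x_k$ are
\[
f_k=f(\beta_k)=\ex\big[\|\tilde r_{k+1}\|^2\,\big|\,\F_k\big],\qquad
s_k=s(\beta_k)=\ex\big[\|x_{k+1}-x_k\|_B^2\,\big|\,\F_k\big].
\]
For $k\ge\lambda\ge1$, the estimator of \cite{PP} and its target are
\[
\hat\rho_k^\lambda=\frac1\lambda\sum_{i=k-\lambda+1}^k\|\tilde r_i\|^2,\qquad
\rho_k^\lambda=\frac1\lambda\sum_{i=k-\lambda+1}^kf_{i-1}.
\]
Their difference is the average of the martingale differences $d_i=\|\tilde r_i\|^2-f_{i-1}$.

\subsection{The Sub-Exponential Model}

\begin{definition}
A centered random variable $Y$ is $\SE(\sigma,\omega)$ if $\ex e^{tY}\le e^{t^2\sigma^2/2}$ for $|t|<1/\omega$.
\end{definition}

For such a variable, the Chernoff bound gives
\begin{equation}\label{e:chernoff}
\pr\big(|Y|>\sigma\sqrt{2u}+2\omega u\big)\le2e^{-u},\qquad u>0.
\end{equation}
The last assumption of \cite{PP} is as follows.

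\begin{assumption}\label{a:se}
There are $\sigma,\omega\ge0$ such that $\|\tilde AB^{-1/2}v\|^2-f(v)$ is $\SE(\sigma f(v),\omega f(v))$ for every $v\in\mathbb{R}^n$.
\end{assumption}

Assumptions~\ref{a:cons}--\ref{a:se} are in force throughout. We also name three parameters of $D$.

\begin{definition}\label{d:kappa}
Let $\kappa\ge1$, $L$ and $\gamma$ be the smallest numbers such that, for all $v$ and all $q\ge1$,
\[
\big\|\,\|Pv\|^2\big\|_{L^q}\le\kappa q\,s(v),\qquad f(v)\le L\,s(v),\qquad L\,s(v)\le\gamma f(v).
\]
\end{definition}

The parameter $\kappa$ measures the tails of a squared step, as $\sigma$ and $\omega$ do for a squared residual. Appendix~\ref{s:app} shows that $\kappa$ and $\gamma$ are always finite. It also bounds them through $\sigma$, $\omega$ and the singular values of individual blocks, with no further dependence on the dimension or conditioning of the full system. The two scales in our results are
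\[
M_j=g\|x_j-x^*\|_B^2,\quad\text{where } g=\ex\|\tilde AB^{-1/2}\|^2,\qquad\text{and}\qquad m_j=Ls_j .
\]
By definition $f_j\le m_j\le\gamma f_j$, and Lemma~\ref{l:L} gives $m_j\le(1+\sigma^2)M_j$.

\subsection{Guarantees for Tracking}

The main theorem of \cite{PP} states that, given $\F_{k-\lambda}$,
\begin{equation}\label{e:old}
\hat\rho_k^\lambda-\rho_k^\lambda\sim\SE\Big(\sigma M\sqrt{\tfrac{1+\log\lambda}{\lambda}},\ \tfrac{\omega M}{\lambda}\Big),\qquad M=M_{k-\lambda-1}\ge M_{k-\lambda}.
\end{equation}
Theorem~\ref{t:abs} replaces the first parameter by $2\sigma\sqrt{1+\sigma^2}\,M_{k-\lambda}/\lambda$ and keeps the second of order $1/\lambda$. Theorem~\ref{t:rel} shows that, for $u\ge1$ and with conditional probability at least $1-e^{-u}$,
\[
|\hat\rho_k^\lambda-\rho_k^\lambda|\le C(\sigma+\omega)\,m_{k-\lambda}\Big(\sqrt{\frac u\lambda}+\frac{u^2}\lambda\Big).
\]
When $\gamma$ is bounded, the first term has the order that we would obtain by freezing the solver at $x_{k-\lambda}$ and averaging $\lambda$ independent squared residuals. For $B=I$ and single rows drawn uniformly from the unit sphere, $\sigma,\omega,\kappa$ are bounded by absolute constants and $m_j=f_j=M_j/n$.

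\section{Distribution of the Estimator and Uncertainty Sets}

We begin with the bound at the scale $M$, which has a short proof. The bound at the scale $m$ takes three steps: we bound a fixed moment of $s_t/s_0$ uniformly in $t$, we strengthen this to an exponential tail by a coupling, and we use the same coupling to control $\sum_ts_t^2$. We close with the consequences for tracking and stopping.

Conditioning on $\F_j$ is the same as restarting the solver from $x_j$, so we always shift the conditioning time to $0$. If $s_0=0$, the iterates never move and all residuals vanish. We therefore assume $s_0>0$.

\subsection{The Estimator at the Scale of the Error}

The proof of \eqref{e:old} bounds every $f_i$ in the window by $M$. However, a large residual forces a large step, and the squared steps sum to at most $\|\beta_0\|^2$. The next lemma quantifies the first of these facts.

\begin{lemma}\label{l:L}
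We have $L\le(1+\sigma^2)g$.
\end{lemma}
\begin{proof}
Let $Y=\|\tilde AB^{-1/2}v\|^2$. Since $Y^{1/2}\le\|\tilde AB^{-1/2}\|\,\|Pv\|$, the Cauchy--Schwarz inequality gives $(\ex Y^{1/2})^2\le g\,s(v)$. Assumption~\ref{a:se} gives $\ex Y^2\le(1+\sigma^2)f(v)^2$. By H\"older's inequality,
\[
f(v)^3\le(\ex Y^{1/2})^2\,\ex Y^2\le(1+\sigma^2)g\,s(v)f(v)^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{t:abs}
Let $\bar\sigma=\sigma\sqrt{1+\sigma^2}$ and $M=M_{k-\lambda}$. Given $\F_{k-\lambda}$, the error $\hat\rho_k^\lambda-\rho_k^\lambda$ is both
\[
\SE\Big(\frac{2\bar\sigma M}{\lambda},\ \frac{2\max\{\bar\sigma,\omega\}M}{\lambda}\Big)
\qquad\text{and}\qquad
\SE\Big(\frac{\sigma M}{\sqrt\lambda},\ \frac{\omega M}{\lambda}\Big).
\]
\end{theorem}
\begin{proof}
Take $k=\lambda$. Since $f_i\le g\|\beta_i\|^2\le M$, the second claim follows from Assumption~\ref{a:se} by successive conditioning, as in Azuma's inequality.

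For the first claim, fix $|t|<1/(2\max\{\bar\sigma,\omega\}M)$ and put $a=2t^2\bar\sigma^2g^2$. Let $U_i=\|\beta_{i-1}\|^2\|P_i\beta_{i-1}\|^2$. Then $\|\beta_i\|^4\le\|\beta_{i-1}\|^4-U_i$ and $0\le2aU_i\le1$. The Cauchy--Schwarz inequality, with $e^{-x}\le1-x/2$ on $[0,1]$, gives
\[
\ex[e^{td_i-aU_i}\mid\F_{i-1}]
\le\ex[e^{2td_i}\mid\F_{i-1}]^{1/2}\,\ex[e^{-2aU_i}\mid\F_{i-1}]^{1/2}
\le\exp\Big(t^2\sigma^2f_{i-1}^2-\frac a2\|\beta_{i-1}\|^2s_{i-1}\Big).
\]
By Lemma~\ref{l:L}, $f_{i-1}^2\le(1+\sigma^2)g^2\|\beta_{i-1}\|^2s_{i-1}$, so the right side is at most $1$. Hence $\exp(t\sum_{i\le l}d_i+a\|\beta_l\|^4)$ is a supermartingale in $l$, and
\[
\ex\exp\Big(t\sum_{i\le\lambda}d_i\Big)\le e^{a\|\beta_0\|^4}=e^{t^2(2\bar\sigma M)^2/2}.
\]
Dividing the sum by $\lambda$ completes the proof.
\end{proof}

\subsection{Moments of the Mean Squared Step}\label{s:mom}

In the lemmas and proofs of Sections~\ref{s:mom}--\ref{s:rel}, we rescale $\beta_0$ so that $s_0=1$. For integers $\tau\ge1$, define the quadratic forms
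\[
V_\tau(v)=v^\top(I-R^\tau)v .
\]
We will show that $s_t$ is at most of order $J^{-3/5}$ times an earlier value of $V_J$, and that $V_J(\beta_t)$ exceeds $32J$ by little more than $J^{1/2}$ times the size of the $s_t$. Since $3/5>1/2$, these estimates together bound $s_t$.

\paragraph{One-Step Contraction.}
The forms $V_\tau$ increase with $\tau$. Diagonalizing $R$, whose eigenvalues lie in $[0,1]$, gives
\begin{equation}\label{e:V}
s(v)\le V_\tau(v)\le\tau s(v),\qquad s(R^\tau v)\le V_\tau(v)/\tau,\qquad\|WR^l\|\le1/(l+1).
\end{equation}
If $0\preceq X\preceq I$ and $w=Xv$, then for all vectors $\zeta$ and $x$,
\begin{equation}\label{e:basic}
\begin{aligned}
(v-\zeta)^\top X(v-\zeta)&\le v^\top Xv-2w^\top\zeta+\|\zeta\|^2,\\
-2w^\top Px+\|Px\|^2&=\|P(x-w)\|^2-\|Pw\|^2.
\end{aligned}
\end{equation}
The second line is the comparison identity familiar from online least squares \cite{CLW}. The next lemma is in the spirit of the eigenvalue recursion of \cite{DD1}. Put $a_\tau=1-9/(5\tau)$.

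\begin{lemma}\label{l:drift}
Let $\tau\ge100$, $z=R^\tau v$ and $w=v-z$. Then
\[
V_\tau(v)+s(z)-s(w)\le a_\tau V_{\tau+3}(v)-s(v)/20 .
\]
\end{lemma}
\begin{proof}
All of these forms are diagonal in an eigenbasis of $R$. At the eigenvalue $r$, the form $V_{\tau+3}(v)-V_\tau(v)-s(z)+s(w)$ has coefficient
\[
\Gamma=(1-r)\big(1+r^{\tau+2}-(1-r)r^\tau\big)\ge\frac{\tau}{\tau+1}(1-r)(1+r^{\tau+2}).
\]
Thus $\Gamma\ge0.99(1-r)$. Convexity of $i\mapsto r^i$ gives $\sum_{i=0}^{\tau+2}r^i\le(\tau+3)(1+r^{\tau+2})/2$, so also $\Gamma\ge1.92(1-r^{\tau+3})/\tau$. Average these two bounds with weights $0.06$ and $0.94$.
\end{proof}

\paragraph{Conditional Means.}
Let $\Phi(X)=\ex[(I-P)X(I-P)]$ and $N_j=\Phi^j(W)$, so that $\ex[s_{t+j}\mid\F_t]=\beta_t^\top N_j\beta_t$. We use the following result.

\begin{theorem}[{\cite[Theorem 3.1]{DD2}}]\label{t:DD}
Let $S$ be a random symmetric matrix with $0\preceq S\preceq I$, and let $\Phi(X)=\ex[SXS]$. Then $\|\Phi^j(X)-\Phi^{j+1}(X)\|\le3\|X\|/(j+1)$ for all symmetric $X$ and $j\ge0$.
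\end{theorem}

Since $N_j=\Phi^j(I)-\Phi^{j+1}(I)\succeq0$, we have $\|N_j\|\le3/(j+1)$ and $\sum_jN_j\preceq I$. We need corresponding bounds in the seminorm $s^{1/2}$.

\begin{lemma}\label{l:N}
For $j\ge0$, we have $R^jWR^j\preceq N_j\preceq16W$ and
\[
s(N_jv)^{1/2}\le C\,\frac{\log(j+2)}{j+1}\,s(v)^{1/2}.
\]
\end{lemma}
\begin{proof}
Write $\Phi(X)=RXR+\Psi(X)$, where $\Psi(X)=\ex[(P-W)X(P-W)]$. The map $\Psi$ preserves positive semidefiniteness. Since $\ex\|(P-W)x\|^2\le s(x)$,
\begin{equation}\label{e:psi}
|x^\top\Psi(X)y|\le\|X\|\sqrt{s(x)s(y)} .
\end{equation}
Unrolling the recursion for $N_j$ gives
\begin{equation}\label{e:unroll}
N_j=R^jWR^j+\sum_{i=0}^{j-1}R^{j-1-i}\Psi(N_i)R^{j-1-i},
\end{equation}
which proves the lower bound. For a unit vector $x$, \eqref{e:V}, \eqref{e:psi} and \eqref{e:unroll} give
\[
|x^\top W^{1/2}N_jv|\le\Big(\frac1{j+1}+\sum_{i=0}^{j-1}\frac{3}{(i+1)(j-i)}\Big)s(v)^{1/2},
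\]
which proves the last claim.

For the upper bound, define the seminorms $|x|_i=(x^\top\Psi(N_i)x)^{1/2}$. By \eqref{e:psi}, $\sum_i|x|_i^2\le s(x)$. By \eqref{e:unroll}, $v^\top N_jv\le s(v)+\sum_{i<j}|R^{j-1-i}v|_i^2$. Each term with $i\ge j/2$ is at most $6s(v)/j$. For $i<j/2$, use $R^{j-1-i}v=R^jv+\sum_{l=j-1-i}^{j-1}WR^lv$ and Minkowski's inequality to get
\[
\Big(\sum_{i<j/2}|R^{j-1-i}v|_i^2\Big)^{1/2}\le s(R^jv)^{1/2}+\sum_{j/2-1<l<j}s(WR^lv)^{1/2}\le3s(v)^{1/2}.
\]
The total is at most $(1+6+9)s(v)$.
\end{proof}

\paragraph{Closing the Estimate.}
We will use the inequality \cite[Proposition 2.1]{Rio}
\begin{equation}\label{e:rio}
\|X+Y\|_{L^q}^2\le\|X\|_{L^q}^2+(q-1)\|Y\|_{L^q}^2\qquad\text{if } q\ge2\text{ and }\ex[Y\mid X]=0 .
\end{equation}
Its application to products of random matrices follows \cite{HNTW}. Define
\[
\Lambda(v)=\min\{J\ge1:V_J(v)\le64J\},
\]
which is finite because $V_J(v)\le\|v\|^2$.

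\begin{lemma}\label{l:mom}
If $s_0=1$, then $\|s_t\|_{L^{12}}\le C$ and $\ex\Lambda(\beta_t)^4\le C$ for every $t\ge0$.
\end{lemma}
\begin{proof}
Let $A=\sup_t\|s_t\|_{L^{12}}$, which is at most $\|\beta_0\|^2$ and hence finite.

We first iterate the contraction. Fix $\tau\ge100$ and $v$, let $z,w$ be as in Lemma~\ref{l:drift}, and put $V=V_{\tau+3}(v)$. Let $\theta$ be the largest number in $[0,1]$ with $\theta s(w)\le3V/\tau$. By \eqref{e:basic},
\[
0\le V_\tau((I-P)v)\le U:=V_\tau(v)+\|Pz\|^2-\theta\|Pw\|^2 .
\]
We have $\ex U\le a_\tau V$. This follows from Lemma~\ref{l:drift} if $\theta=1$, and from $s(z)\le V/\tau$ if $\theta<1$. The definition of $\kappa$ gives $\|U-\ex U\|_{L^{12}}\le CV/\tau$. By \eqref{e:rio},
\[
\|V_\tau((I-P)v)\|_{L^{12}}\le\exp\Big(-\frac9{5\tau}+\frac{C_1}{\tau^2}\Big)V_{\tau+3}(v).
\]
Put $\tau_*=\lceil C_1\rceil+100$, and apply this bound conditionally with $\tau=\tau_*,\tau_*+3,\dots$. For $t,l\ge0$ and $J=\tau_*+3l$, we obtain
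\begin{equation}\label{e:smooth}
\|s_{t+l}\|_{L^{12}}\le\|V_{\tau_*}(\beta_{t+l})\|_{L^{12}}\le CJ^{-3/5}\|V_J(\beta_t)\|_{L^{12}} .
\end{equation}

We next bound $V_J(\beta_T)$ for arbitrary $J\ge1$ and $T\ge0$. For fixed $i$, the process $\beta_t^\top N_{i+T-t}\beta_t$, $0\le t\le T$, is a martingale whose initial value is at most $16$. With $j=i+T-t$ and $\beta=\beta_{t-1}$, its $t$th increment is the conditionally centered version of
\[
-2(P_tN_j\beta)^\top P_t\beta+(P_t\beta)^\top N_jP_t\beta .
\]
The conditional $L^{12}$ norm of this expression is at most $12\kappa\big(2\sqrt{s(N_j\beta)s(\beta)}+\|N_j\|s(\beta)\big)$. By Lemma~\ref{l:N}, the increment therefore has $L^{12}$ norm at most $CA\log(j+2)/(j+1)$. By \eqref{e:rio}, the sum of the increments has $L^{12}$ norm at most $CA\log(i+2)/\sqrt{i+1}$.

Since $\sum_{i<J}(1-r)r^{2i}\ge(1-r^J)/2$ on $[0,1]$, Lemma~\ref{l:N} also gives $V_J(v)\le2\sum_{i<J}v^\top N_iv$. Summing over $i<J$, we conclude that
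\begin{equation}\label{e:fluct}
\big\|(V_J(\beta_T)-32J)_+\big\|_{L^{12}}\le CA\sqrt J\log(J+1).
\end{equation}

Now let $J=\tau_*+3l$. At times $t\ge l$, we combine \eqref{e:smooth} and \eqref{e:fluct}. At times $t<l$, \eqref{e:smooth} gives $\|s_t\|_{L^{12}}\le CV_J(\beta_0)\le CJ$. Thus
\[
A\le CJ+CJ^{-1/10}\log(J+1)\,A .
\]
Choosing $J$ so that the last coefficient is at most $1/2$ yields $A\le C$. Finally, \eqref{e:fluct} and Markov's inequality give $\pr(\Lambda(\beta_T)>J)\le CJ^{-6}\log^{12}(J+1)$ for all $J\ge1$, which bounds the fourth moment.
\end{proof}

\subsection{Tails of the Mean Squared Step}\label{s:tail}

To obtain exponential tails, we condition on an event and couple the conditioned trajectory with an unconditioned one. This is Marton's method \cite{Marton}. Here the unconditioned copy skips the steps at which the conditioning has a large effect, and it is temporarily replaced by a smoothed version during those steps. Comparisons with trajectories that skip updates are also used, for bounds in expectation, in \cite{SK}.

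\paragraph{The Coupling.}
Fix $u\ge1$, $T\ge1$ and an event $\mathcal A\in\F_T$ with $\pr(\mathcal A)\ge e^{-u}$. Under $\pr(\cdot\mid\mathcal A)$, let $D_t$ be the law of the $t$th pair given the earlier pairs, and let $h_t$ be the relative entropy of $D_t$ with respect to $D$. Note that $h_t=0$ for $t>T$. For every $v$,
\begin{equation}\label{e:pinsker}
\int\|Pv\|^2\,d|D_t-D|\le C(\sqrt{h_t}+h_t)\,s(v).
\end{equation}
This is a weighted Pinsker inequality \cite{BV}. To verify it when $s(v)>0$, let $F$ be $\|Pv\|^2/s(v)$ times the sign of $dD_t/dD-1$. The definition of $\kappa$ gives $\log\ex_De^{\theta(F-\ex_DF)}\le C\theta^2$ for $0<\theta\le1/C$. The variational formula for entropy then gives $\ex_{D_t}F-\ex_DF\le h_t/\theta+C\theta$, and we optimize over $\theta$. If $s(v)=0$, both sides of \eqref{e:pinsker} vanish.

Let $h_*\in(0,1]$ be a constant to be fixed in Lemma~\ref{l:quiet}. Call step $t$ \emph{quiet} if $h_t\le h_*$, and \emph{loud} otherwise. The type of a step is determined by the past. Starting from $y_0=\beta_0$, we build two trajectories.
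\begin{itemize}
\item At a quiet step, draw two pairs from a maximal coupling of $D_t$ and $D$, with projections $P_t$ and $P_t'$. Set $\beta_t=(I-P_t)\beta_{t-1}$ and $y_t=(I-P'_t)y_{t-1}$.
\item At a loud step, draw one pair from $D_t$. Set $\beta_t=(I-P_t)\beta_{t-1}$ and $y_t=y_{t-1}$.
\end{itemize}
Let $\qq$ be the joint law, let $\ex_t$ be the $\qq$-expectation given everything before step $t$, and put $\delta_t=\beta_t-y_t$.

The pairs that drive $\beta$ have law $\pr(\cdot\mid\mathcal A)$, so $\qq(\mathcal A)=1$. The pairs that drive $y$ at successive quiet steps are independent with law $D$. Hence $y_t=\bar y_{\nu_t}$, where $\nu_t$ counts the quiet steps among $1,\dots,t$, and $(\bar y_i)$ has the law of the unconditioned trajectory.

By the chain rule for entropy, $\ex_\qq\sum_th_t=\log(1/\pr(\mathcal A))\le u$. Therefore the event
\[
\mathcal H=\Big\{\sum_th_t\le10u\Big\}
\]
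has $\qq$-probability at least $0.9$, and on $\mathcal H$ there are at most $10u/h_*$ loud steps.

\begin{lemma}\label{l:quiet}
We can choose $h_*=1/C$ so that the following holds. At a quiet step $t$, with $\delta=\delta_{t-1}$, $y=y_{t-1}$ and any $\tau\ge100$,
\begin{align}
\ex_t\Big[V_\tau(\delta_t)+\frac{s(\delta_t)}{100}\Big]&\le a_\tau V_{\tau+3}(\delta)-\frac{s(\delta)}{100}+C\sqrt{h_t}\,s(y),\label{e:q1}\\
\ex_t\|\delta_t\|^2&\le\|\delta\|^2-\frac{s(\delta)}2+C\sqrt{h_t}\,s(y).\label{e:q2}
\end{align}
At a loud step $t$, for every $v$ determined by the past,
\begin{equation}\label{e:loud}
\ex_t\|P_tv\|^2\le Ch_t\,s(v).
\end{equation}
\end{lemma}
\begin{proof}
Consider a quiet step. Let $0\preceq X\preceq I$ commute with $W$, and put $w=X\delta$ and $z=\delta-w$. Then $s(w),s(z)\le s(\delta)$. We apply \eqref{e:basic} with $v=\delta$ and $\zeta=P_t(w+z+y)-P'_ty$.

If the two pairs agree, then $-2w^\top\zeta+\|\zeta\|^2=\|P'_tz\|^2-\|P'_tw\|^2$. If they disagree, the two sides of this identity differ by at most an absolute multiple of
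\[
\sum_{v\in\{w,z,y\}}\big(\|P_tv\|^2+\|P'_tv\|^2\big),
\]
because $w^\top Px=(Pw)^\top Px$ for any orthogonal projection $P$. Restricted to the event of disagreement, the two pairs have laws $(D_t-D)_+$ and $(D-D_t)_+$. Since $h_t\le1$, \eqref{e:pinsker} gives
\[
\ex_t[\delta_t^\top X\delta_t]\le\delta^\top X\delta+s(z)-s(w)+C_2\sqrt{h_t}\,\big(s(\delta)+s(y)\big),
\]
where $C_2$ does not depend on $h_*$. Set $h_*=(100C_2)^{-2}$.

The choice $X=I$ gives \eqref{e:q2}. The choices $X=W$ and $X=I-R^\tau$, the latter with Lemma~\ref{l:drift}, give
\[
\ex_ts(\delta_t)\le3s(\delta)+C\sqrt{h_t}\,s(y),\qquad
\ex_tV_\tau(\delta_t)\le a_\tau V_{\tau+3}(\delta)-\tfrac4{100}s(\delta)+C\sqrt{h_t}\,s(y).
\]
These imply \eqref{e:q1}. Finally, \eqref{e:loud} follows from \eqref{e:pinsker} and $h_t>h_*$.
\end{proof}

We sum these estimates with a form of Lenglart's inequality. Suppose that $Z_t\ge0$ is adapted, $Z_0=0$, and $\ex_tZ_t\le Z_{t-1}+b_t$, where $b_t\ge0$ is determined by the past. Then, for $x>0$,
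\begin{equation}\label{e:leng}
\qq\Big(Z_T>10x,\ \sum_{t\le T}b_t\le x\Big)\le0.1 .
\end{equation}
To see this, stop just before the partial sums of $b_t$ exceed $x$ and apply Markov's inequality.

\paragraph{The Tail Bound.}
We can now bound the growth of the mean squared step over any length of time.

\begin{theorem}\label{t:tail}
There is a constant $C_3$ such that, for all $k\ge j\ge0$ and $u\ge1$,
\[
\pr(s_k>C_3u\,s_j\mid\F_j)\le e^{-u}.
\]
\end{theorem}
\begin{proof}
The case $k=j$ is trivial, so take $j=0$, $k=T\ge1$ and $s_0=1$. We show that, for every $\mathcal A\in\F_T$ with $\pr(\mathcal A)\ge e^{-u}$, the coupling satisfies $\qq(s_T\le C_3u)>0$. Since $\qq(\mathcal A)=1$, the event $\{s_T>C_3u\}$ must then have probability less than $e^{-u}$.

\emph{Step 1: the smoothed copy.} Put $\Lambda_t=\Lambda(y_t)$, $\tilde y_t=R^{\Lambda_t}y_t$ and $\tilde\delta_t=\beta_t-\tilde y_t$. By \eqref{e:V},
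\begin{equation}\label{e:ytilde}
s(y_t)\le64\Lambda_t,\qquad s(\tilde y_t)\le64 .
\end{equation}
We have $\tilde\delta_t=\delta_t+Wc$, where $c=\sum_{i<\Lambda_t}R^iy_t$ satisfies $\|Wc\|^2\le s(c)\le\Lambda_tV_{\Lambda_t}(y_t)\le64\Lambda_t^2$. Hence, for every $\tau$,
\begin{equation}\label{e:switch}
|V_\tau(\tilde\delta_t)-V_\tau(\delta_t)|\le2\sqrt{s(\delta_t)s(c)}+s(c)\le\frac{s(\delta_t)}{100}+C\Lambda_t^2 .
\end{equation}
At a loud step, $\tilde y_t=\tilde y_{t-1}$, so $\tilde\delta_t=\tilde\delta_{t-1}-P_t\beta_{t-1}$. By \eqref{e:basic},
\[
V_\tau(\tilde\delta_t)\le V_\tau(\tilde\delta_{t-1})+\|P_t(\tilde y_{t-1}+R^\tau\tilde\delta_{t-1})\|^2 .
\]
Using \eqref{e:V}, \eqref{e:loud} and \eqref{e:ytilde}, and then $h_t>h_*$, we obtain for $\tau\ge100$
\begin{equation}\label{e:l1}
\ex_tV_\tau(\tilde\delta_t)\le\Big(1+\frac{Ch_t}\tau\Big)V_\tau(\tilde\delta_{t-1})+Ch_t
\le a_\tau\Big(1+\frac{C_4h_t}\tau\Big)V_{\tau+3}(\tilde\delta_{t-1})+Ch_t .
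\end{equation}

\emph{Step 2: a potential.} Let $\tau_t=\lceil100C_4u\rceil+3(T-t)$. Regard step $0$ as quiet, and define
\[
\Theta_t=\begin{cases}V_{\tau_t}(\delta_t)+s(\delta_t)/100&\text{if step $t$ is quiet},\\ V_{\tau_t}(\tilde\delta_t)&\text{if step $t$ is loud}.\end{cases}
\]
Then $\Theta_0=0$. Call $t\ge1$ a \emph{switch} if steps $t-1$ and $t$ have different types. We claim that
\begin{equation}\label{e:pot}
\ex_t\Theta_t\le a_{\tau_t}\Big(1+\frac{C_4h_t}{\tau_t}\Big)(\Theta_{t-1}+b_t),\qquad
b_t=C\Big(h_t+\sqrt{h_t}\,\Lambda_{t-1}\mathbf 1_{t\text{ quiet}}+\Lambda_{t-1}^2\mathbf 1_{t\text{ switch}}\Big).
\end{equation}
If $t$ is not a switch, this follows from \eqref{e:q1} and \eqref{e:ytilde}, or from \eqref{e:l1}. At a switch we also apply \eqref{e:switch} at time $t-1$, which produces the extra term $s(\delta_{t-1})/100$. If step $t$ is loud, this term is already part of $\Theta_{t-1}$. If step $t$ is quiet, it is absorbed by the negative term in \eqref{e:q1}. This proves the claim.

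Let $\pi_t=\prod_{i=t+1}^Ta_{\tau_i}$, so that $\pi_t\le(\tau_T/\tau_t)^{3/5}$, and let
\[
Z_t=\pi_t\Theta_t\prod_{i=1}^t(1+C_4h_i/\tau_i)^{-1}.
\]
By \eqref{e:pot}, $\ex_tZ_t\le Z_{t-1}+\pi_{t-1}b_t$. On $\mathcal H$, the choice of $\tau_T$ gives $\Theta_T\le eZ_T$.

\emph{Step 3: the accumulated cost.} For $0\le i\le T$, put $\bar\pi_i=(u/(u+T-i))^{3/5}$. Then $\sum_i\bar\pi_i^2\le6u$. By Lemma~\ref{l:mom} and Markov's inequality, with $\qq$-probability at least $0.9$,
\begin{equation}\label{e:typ}
\sum_{i=0}^T\bar\pi_i^2\Lambda(\bar y_i)^4\le Cu .
\end{equation}
Suppose that $\mathcal H$ and \eqref{e:typ} hold. There are at most $Cu$ switches. Also $t-\nu_t\le Cu$, which gives $\pi_t\le C\bar\pi_{\nu_t}$. Each index $i$ equals $\nu_{t-1}$ for at most one quiet step $t$ and at most two switches $t$. By the Cauchy--Schwarz inequality and $\Lambda\ge1$,
\[
\sum_{t=1}^T\pi_{t-1}b_t\le C\sum_th_t+C\Big(\sum_th_t+\#\{\text{switches}\}\Big)^{1/2}\Big(\sum_{i=0}^T\bar\pi_i^2\Lambda(\bar y_i)^4\Big)^{1/2}\le Cu .
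\]
Moreover, $\bar\pi_{\nu_T}\ge1/C$, so \eqref{e:typ} gives $\Lambda_T\le Cu$.

By \eqref{e:leng}, both $\Theta_T\le Cu$ and $\Lambda_T\le Cu$ hold with $\qq$-probability at least $0.7$. Write $\beta_T=\delta_T+y_T$ if step $T$ is quiet, and $\beta_T=\tilde\delta_T+\tilde y_T$ if it is loud. On this event, \eqref{e:V} and \eqref{e:ytilde} give $s_T\le2\Theta_T+128\Lambda_T\le C_3u$.
\end{proof}

\subsection{The Estimator at the Scale of the Residual}\label{s:rel}

Theorem~\ref{t:tail} controls the largest $s_t$ in a window. To get the correct leading term for the estimator, we also need to know that few of the $s_t$ are large.

\begin{lemma}\label{l:qv}
Let $s_0=1$, $T\ge1$, $u\ge1$ and $K=C_3(u+\log T+2)$. With probability at least $1-2e^{-u}$,
\[
\max_{t<T}s_t\le K\qquad\text{and}\qquad\sum_{t<T}s_t^2\le C_5(T+uK^2).
\]
\end{lemma}
\begin{proof}
By Theorem~\ref{t:tail} and a union bound, the first inequality fails with probability at most $e^{-u-2}$, which is less than $0.1$. Let $\mathcal A$ be the event that the first inequality holds and the second fails. Suppose that $\pr(\mathcal A)\ge e^{-u}$, and form the coupling of Section~\ref{s:tail}.

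At a loud step, \eqref{e:basic} with $X=I$ gives $\|\delta_t\|^2\le\|\delta_{t-1}\|^2+\|P_ty_{t-1}\|^2$. By \eqref{e:q2} and \eqref{e:loud}, we may therefore apply \eqref{e:leng} with
\[
Z_t=\|\delta_t\|^2+\frac12\sum_{\substack{1\le i\le t\\ i\text{ quiet}}}s(\delta_{i-1}),\qquad
b_t=C\big(\sqrt{h_t}\,\mathbf 1_{t\text{ quiet}}+h_t\mathbf 1_{t\text{ loud}}\big)s(y_{t-1}).
\]
Each of the events $\mathcal H$, $\{\sum_{i<T}s(\bar y_i)^2\le CT\}$ and $\{\max_{i<T}s(\bar y_i)\le K\}$ has $\qq$-probability at least $0.9$, the second by Lemma~\ref{l:mom}. On their intersection, the Cauchy--Schwarz inequality gives $\sum_{t\le T}b_t\le C(\sqrt{uT}+uK)$. Hence, with $\qq$-probability at least $0.6$, all three events hold and $Z_T\le C(\sqrt{uT}+uK)$.

Since $s_t\le4\max\{s(y_t),s(\delta_t)\}$, on $\mathcal A$ we have $s_t^2\le16s(y_t)^2+4Ks(\delta_t)$ for $t<T$. We use this bound when step $t+1$ is quiet, and $s_t^2\le K^2$ when it is loud. With $\qq$-probability at least $0.6$, this yields
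\[
\sum_{t<T}s_t^2\le CT+8KZ_T+CuK^2\le C(T+uK^2).
\]
The last constant does not depend on $C_5$. Taking $C_5$ to be this constant contradicts $\qq(\mathcal A)=1$. Hence $\pr(\mathcal A)<e^{-u}$.
\end{proof}

We now state our main result. The case $j=k-\lambda$ corresponds to \eqref{e:old}.

\begin{theorem}\label{t:rel}
Suppose that Assumptions~\ref{a:cons}--\ref{a:se} hold. There is a constant $C_6$, depending only on $\kappa$ and at most polynomially, such that for all $u\ge1$ and all $j\ge0$ with $k-2\lambda\le j\le k-\lambda$,
\[
\pr\bigg(|\hat\rho_k^\lambda-\rho_k^\lambda|>C_6(\sigma+\omega)\,m_j\Big(\sqrt{\frac u\lambda}+\frac{u^2}\lambda\Big)\ \bigg|\ \F_j\bigg)\le e^{-u}.
\]
\end{theorem}
\begin{proof}
Take $j=0$, $k=T\le2\lambda$ and $s_0=1$, so that $m_0=L$. Let $K$ be as in Lemma~\ref{l:qv}, and put $S^2=C_5(T+uK^2)$. Let $I_i$ be the indicator of $\{s_{i-1}\le K,\ \sum_{t<i}s_t^2\le S^2\}$. It is $\F_{i-1}$-measurable, and
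\[
I_if_{i-1}\le LK,\qquad\sum_iI_if_{i-1}^2\le L^2S^2 .
\]
For $|\theta|<1/(\omega LK)$, Assumption~\ref{a:se} shows that $\exp\sum_{T-\lambda<i\le l}I_i(\theta d_i-\theta^2\sigma^2f_{i-1}^2/2)$ is a supermartingale in $l$. Hence $\sum_{T-\lambda<i\le T}I_id_i$ is $\SE(\sigma LS,\omega LK)$.

On the event of Lemma~\ref{l:qv}, $I_i=1$ for all $i\le T$. By \eqref{e:chernoff}, with probability at least $1-4e^{-u}$,
\[
\lambda|\hat\rho_T^\lambda-\rho_T^\lambda|\le L\big(\sigma S\sqrt{2u}+2\omega Ku\big)\le C(\sigma+\omega)L\big(\sqrt{uT}+uK\big).
\]
Finally, $uK\le C(u^2+\log^2T)\le C(u^2+\sqrt{uT})$. Replacing $u$ by $u+2\le3u$ removes the factor $4$.
\end{proof}

\subsection{An Observable Uncertainty Set and a Stopping Rule}\label{s:stop}

In \cite{PP}, the unknown $M^2$ is estimated by the window average of $\|\tilde r_i\|^4$. The resulting interval need not have its nominal coverage. For example, let $n=p=1$ and $x_0-x^*=1$, and let $\tilde A$ be uniform on $\{\epsilon,1\}$. With probability $1/2$, the first squared residual is $\epsilon^2$ and all later ones vanish. The interval then shrinks to $\{0\}$ as $\epsilon\to0$, although $\rho_\lambda^\lambda\ge1/(2\lambda)$.

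The scale $m_j$, by contrast, can be bounded from earlier residuals. We need only a standard lower tail estimate.

\begin{lemma}\label{l:low}
Let $Y_1,\dots,Y_\ell$ be nonnegative and adapted, with conditional means $\mu_i$ and conditional second moments at most $b\mu_i^2$, where $b\ge1$. Then $\pr(\min_i\mu_i>\frac2\ell\sum_iY_i)\le e^{-\ell/(8b)}$.
\end{lemma}
\begin{proof}
Let $X_i=Y_i/\mu_i$, with $X_i=1$ if $\mu_i=0$. The event implies $\sum_iX_i<\ell/2$. The conditional mean of $e^{-\theta X_i}$ is at most $e^{-\theta+b\theta^2/2}$ for $\theta\ge0$. Apply the Chernoff bound with $\theta=1/(2b)$.
\end{proof}

The lemma applies to the squared residuals with $b=1+\sigma^2$.

\begin{corollary}\label{c:set}
Let $\alpha\in(0,1)$, $\ell=\lceil8(1+\sigma^2)\log(2/\alpha)\rceil$ and $u=\log(2\ell/\alpha)$. If $\lambda\ge\ell$ and $k\ge\lambda+\ell$, then with probability at least $1-\alpha$,
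\[
|\hat\rho_k^\lambda-\rho_k^\lambda|\le2C_6\gamma(\sigma+\omega)\,\hat\rho_{k-\lambda}^{\,\ell}\Big(\sqrt{\frac u\lambda}+\frac{u^2}\lambda\Big).
\]
\end{corollary}
\begin{proof}
With probability at least $1-\alpha/2$, the bound of Theorem~\ref{t:rel} holds for all $\ell$ indices $k-\lambda-\ell\le j<k-\lambda$. By Lemma~\ref{l:low}, with probability at least $1-\alpha/2$, one of them satisfies $m_j\le\gamma f_j\le2\gamma\hat\rho_{k-\lambda}^{\,\ell}$.
\end{proof}

For stopping, the relevant quantity is the residual of the returned iterate, and the iteration and window may depend on the data. The next bound covers this case.

\begin{corollary}\label{c:stop}
Let $\alpha\in(0,1)$ and $u_k=\log(4k^3/\alpha)$. With probability at least $1-\alpha$, simultaneously for all $k$ and $\lambda$ with $8(1+\sigma^2)u_k\le\lambda\le k$,
\[
f_k\le2C_3\gamma\,u_k\,\hat\rho_k^\lambda .
\]
Thus a solver that stops once the right side is at most $\upsilon$, for such a pair $(k,\lambda)$, returns an iterate with $f_k>\upsilon$ with probability at most $\alpha$.
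\end{corollary}
\begin{proof}
Fix $k$. Apply Theorem~\ref{t:tail} for each $j<k$, and Lemma~\ref{l:low} for each admissible $\lambda$. Outside an event of probability $2ke^{-u_k}=\alpha/(2k^2)$,
\[
f_k\le Ls_k\le C_3u_k\min_{j<k}Ls_j\le C_3\gamma u_k\min_{j<k}f_j\le2C_3\gamma u_k\hat\rho_k^\lambda .
\]
These probabilities sum to less than $\alpha$.
\end{proof}

\section{Sharpness of the Bounds}\label{s:sharp}

We test our bounds on four streams of single equations. In each, $B=I$, $x^*=0$ and $\Delta=\hat\rho_\lambda^\lambda-\rho_\lambda^\lambda$.

\subsection{The Scale of the Error}

An $\SE(\sigma',\omega')$ variable has variance at most $\sigma'^2$. The next result therefore shows that the parameter $2\bar\sigma M/\lambda$ in Theorem~\ref{t:abs} is optimal in both $\sigma$ and $\lambda$, up to an absolute factor, once $\lambda\ge\sigma^2$.

\begin{proposition}
For every $\sigma>0$, there is a stream satisfying Assumptions~\ref{a:cons}--\ref{a:se} with this $\sigma$ such that $\ex\Delta^2\ge\bar\sigma^2M_0^2/(20\lambda^2)$ for all $\lambda\ge\sigma^2$.
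\end{proposition}
\begin{proof}
Let $n=1$ and $x_0=1$. If $\sigma\le2$, let $\tilde A^2=1\pm\sigma/2$ with equal probabilities. Then $M_0=1$ and $\lambda^2\ex\Delta^2\ge\ex d_1^2=\sigma^2/4\ge\bar\sigma^2/20$.

If $\sigma>2$, put $\epsilon=2/\sigma^2$, and let $\tilde A^2$ equal $1/\epsilon$ with probability $\epsilon$ and $0$ otherwise. For $|t|\le\epsilon$, we have $\log\ex e^{t(\tilde A^2-1)}\le\epsilon(e^{t/\epsilon}-1-t/\epsilon)\le t^2\sigma^2/2$, so Assumption~\ref{a:se} holds with $\omega=1/\epsilon$. Again $M_0=1$, and
\[
\lambda^2\ex\Delta^2=(1/\epsilon-1)\sum_{i<\lambda}(1-\epsilon)^i\ge\sigma^4/16\ge\bar\sigma^2/20.\qedhere
\]
\end{proof}

\subsection{The Scale of the Residual}

Both terms in Theorem~\ref{t:rel} are needed. In particular, $u^2/\lambda$ cannot be replaced by the term $u/\lambda$ of Bernstein's inequality for independent samples. Note that $u^2/\lambda$ is the larger of the two terms when $u>\lambda^{1/3}$.

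\begin{proposition}
There is an absolute $c>0$ with the following property. For all sufficiently large $\lambda$ and all integers $1\le u\le\lambda$, there is a stream with $\gamma=1$, $\sigma,\omega,\kappa\le1/c$ and $m_0>0$ such that
\[
\pr\Big(|\Delta|\ge c\,m_0\big(\sqrt{u/\lambda}+u^2/\lambda\big)\Big)\ge e^{-u/c}.
\]
\end{proposition}
\begin{proof}
All implied constants are absolute. Every nonzero row below has unit norm, so $f=s$ and $L=\gamma=1$.

If $u\le\lambda^{1/3}$, draw the row uniformly from the unit sphere in $\mathbb{R}^n$, and take $x_0\ne0$. The integer moments of $\|Pv\|^2/s(v)$ are at most those of a $\chi_1^2$ variable, so $\sigma,\omega,\kappa=O(1)$. As $n\to\infty$ with $\lambda$ fixed, $s_t/s_0\to1$ in probability for $t\le\lambda$, and $\Delta/m_0$ converges in law to $\chi_\lambda^2/\lambda-1$. By Stirling's formula, the $\chi^2_\lambda$ density is at least $\lambda^{-1/2}e^{-O(u)}$ on $[\lambda+\sqrt{u\lambda},\lambda+2\sqrt{u\lambda}]$. The claim follows for large $n$.

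If $u>\lambda^{1/3}$, let $n=2$, $x_0=(0,1)$ and $\epsilon=1/(2\sqrt\lambda)$. The row is zero with probability $1/2$. Otherwise it is $(1,\epsilon G)/\sqrt{1+\epsilon^2G^2}$, where $G$ is standard normal. Then
\[
s(v)\asymp v_1^2+\epsilon^2v_2^2,\qquad\|Pv\|^2\le2(v_1^2+\epsilon^2G^2v_2^2),
\]
so $\sigma,\omega,\kappa=O(1)$ and $m_0\asymp\epsilon^2$.

With probability $e^{-O(u)}$, the first row is nonzero with $\sqrt u\le G\le2\sqrt u$, rows $2,\dots,u-1$ are zero, and row $u$ is nonzero with $|G|\le1$. On this event, the first coordinate of $x_1$ has magnitude of order $\epsilon\sqrt u$, so $f_1=\dots=f_{u-1}\asymp\epsilon^2u$. At most two of the first $u$ squared residuals are nonzero, and each is $O(\epsilon^2u)$. Thus $-\sum_{i\le u}d_i\gtrsim\epsilon^2u^2$ for large $\lambda$.

After step $u$, the first coordinate has magnitude at most $\epsilon$, so $s_u=O(\epsilon^2)$. By Lemma~\ref{l:mom}, $\sum_{u<i\le\lambda}d_i$ has conditional variance $O(\lambda\epsilon^4)$. With conditional probability at least $1/2$, this sum is therefore $O(\epsilon^2\sqrt\lambda)=O(\epsilon^2u^{3/2})$. In that case $|\Delta|\gtrsim m_0u^2/\lambda$.
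\end{proof}

Integrating the tail in Theorem~\ref{t:rel} gives $\|\Delta\|_{L^2}\le C(\sigma+\omega)m_0/\sqrt\lambda$. Our last example shows that the dependence on $\kappa$ cannot be dropped from this bound.

\begin{proposition}\label{p:kappa}
For every $\lambda\ge2$, there is a stream with $\sigma=6$ and $\omega=0$ such that $\|\Delta\|_{L^2}\ge m_0/13>0$.
\end{proposition}
\begin{proof}
Let $n=2$, $x_0=(0,1)$ and $0<\epsilon<1$. The row is $\epsilon(1,1)$ with probability $1/\lambda$, and is otherwise uniform on $\{(0,0),(1,0),(1,\epsilon)\}$. Since $\epsilon(1,1)=(1,\epsilon)-(1-\epsilon)(1,0)$, we have $\|\tilde Av\|^2\le12f(v)$. Hoeffding's lemma gives $\sigma=6$ and $\omega=0$.

Let $\epsilon\to0$. Since $L\le2$ and $s_0\to1/(2\lambda)$, we have $\limsup m_0\le1/\lambda$. With probability at least $1/2$, the row $\epsilon(1,1)$ occurs among the first $\lambda-1$ steps, and the iterate after its first occurrence tends to $(-1/2,1/2)$. In the limit, the next squared residual is $1/4$ with a probability in $[1/3,2/3]$ and is $0$ otherwise, so its conditional variance is at least $1/72$. Hence $\liminf\lambda^2\ex\Delta^2\ge1/144$.
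\end{proof}

\section{Conclusion}

We have determined the accuracy of the moving average residual estimator at two scales. Relative to the squared distance to the solution, its error has sharp order $1/\lambda$. Relative to the current mean squared step, its error at confidence $1-e^{-u}$ has sharp order $\sqrt{u/\lambda}+u^2/\lambda$ for $1\le u\le\lambda$. The second analysis gives an uncertainty set and a stopping rule that use only observed residuals and bounds on $\sigma,\omega,\kappa,\gamma$. The constants in Theorem~\ref{t:abs} are explicit and small. The constants $C_3$ and $C_6$ produced by our proofs are large, and we have not determined their best dependence on $\kappa$.

\appendix
\section{The Parameters in Applications}\label{s:app}

The parameters of Definition~\ref{d:kappa} are finite under Assumptions~\ref{a:cons}--\ref{a:se}. Indeed, $g\le\sum_if(e_i)<\infty$, where the $e_i$ are the standard basis vectors, so $L$ is finite by Lemma~\ref{l:L}. The quadratic forms $f$ and $s$ vanish on the same subspace, so $\gamma$ is finite. Almost surely $P$ annihilates the null space of $W$, so $\kappa$ is at most the reciprocal of the smallest positive eigenvalue of $W$. For common streams there are bounds that do not involve this eigenvalue.

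\begin{proposition}
\begin{enumerate}
\item If the squares of the nonzero singular values of $\tilde AB^{-1/2}$ lie almost surely in $[l_-,l_+]\subset(0,\infty)$, then $\gamma\le l_+/l_-$ and $\kappa\le c(1+\sigma+\omega)\,l_+/l_-$ for an absolute constant $c$.
\item If the stream draws from finitely many blocks, each with probability at least $p_*$, then $\kappa\le1/p_*$, whatever the blocks are.
\end{enumerate}
\end{proposition}
\begin{proof}
In the first case, $l_-\|Pv\|^2\le\|\tilde AB^{-1/2}v\|^2\le l_+\|Pv\|^2$. Thus $l_-s\le f\le l_+s$, which bounds $\gamma$. Integrating \eqref{e:chernoff} shows that $\|\tilde AB^{-1/2}v\|^2$ has $L^q$ norm at most $c(1+\sigma+\omega)qf(v)$, which bounds $\kappa$. In the second case, $p_*\|Pv\|^2\le s(v)$ for every block.
\end{proof}

The first case covers single-row streams with rows of equal norm, and blocks with orthonormal rows, when $B=I$. For these streams $\gamma=1$ and $m_j=f_j$. Theorem~\ref{t:rel} then bounds the tracking error relative to the current mean squared residual, with a constant that depends only on $\sigma$ and $\omega$.

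\end{document}
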